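\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\betahat}{\hat{\beta}}
\newcommand{\kappahat}{\hat{\kappa}}
\newcommand{\Sigmahat}{\hat{\Sigma}}
\newcommand{\Thetahat}{\hat{\Theta}}
\newcommand{\dice}{\textsc{Dice}}
\newcommand{\slice}{\textsc{Slice}}

\title{Learning Gaussian Graphical Models:\\ A Short Geometric Proof of the DICE Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a sparse Gaussian Graphical Model be recovered from few samples, however badly it is conditioned? Misra, Vuffray and Lokhov proved that their algorithm \dice\ needs only $O(d\log p/\kappa^2)$ samples for a model with $p$ nodes, maximum degree $d$ and minimum normalized edge strength $\kappa$. Their proof derives the sampling laws of the estimates from the theory of Wishart matrices. We give a short proof of the same theorem, for the same algorithm and with a slightly smaller sample bound, in which the law of no estimator is computed. Probability is used once, to show that the noise vector of each node has roughly unit length and is nearly orthogonal to the span of any few other variables. The accuracy of all the estimates then follows from one application of Pythagoras' theorem. A few more lines show that the faster algorithm \slice\ also succeeds with $O(d\log p/\kappa^2)$ samples, where the original analysis gave $O(d\log p/\kappa^4)$.
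\end{abstract}

\section{Introduction}

A Gaussian Graphical Model (GGM) records the conditional dependencies of a normal vector in an undirected graph $\G=(\V,\E)$ on $\V=\{1,\dots,p\}$. In the zero-mean case its density is proportional to $\exp(-\frac12x^{\top}\Theta x)$, where the precision matrix $\Theta=\Sigma^{-1}$ is positive definite, and two distinct nodes $i,j$ are adjacent exactly when $\Theta_{ij}\neq0$. We write $B_i$ for the set of neighbors of $i$. The learner is given an integer $d\geq1$ and a number $\kappa\in(0,1]$ such that
\begin{align}
 |B_i|\leq d\quad\text{for all } i\in\V,\qquad\qquad
 \frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\geq\kappa\quad\text{for all }(i,j)\in\E, \label{eq:model}
\end{align}
and has to find $\G$ from $n$ independent samples $x^1,\dots,x^n$.

Wang, Wainwright and Ramchandran \cite{wang} showed that this task requires $\Omega(\log p/\kappa^2)$ samples. Guarantees for convex methods such as \cite{meinshausen,ravikumar} involve further parameters, which measure the incoherence or the conditioning of $\Theta$. Misra, Vuffray and Lokhov \cite{misra} removed all of these: under \eqref{eq:model} alone, their algorithm \dice\ succeeds with $O(d\log p/\kappa^2)$ samples. This matches the lower bound for bounded $d$; the remaining factor $d$, discussed in \cite{kelner}, is not our subject. Kelner, Koehler, Meka and Moitra \cite{kelner} later reached the same order with a different and faster estimator based on $\ell_0$-constrained least squares. The support test of \dice\ has also been adapted to directed models \cite{daskalakis} and to samples from Glauber dynamics \cite{tirukkonda}.

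The proof in \cite{misra} treats the estimated variances and the estimated regression coefficients by separate probabilistic arguments. It needs the law of each empirical conditional variance, the conditional law of each coefficient, and a tail bound for the diagonal of each inverted block of the empirical covariance. These three lemmas rest in turn on quoted results about partitioned Wishart and inverse Wishart matrices \cite{ouellette}.

We replace this machinery by one inequality. Scale the variables so that $\Theta$ has unit diagonal, and let $X$ be the data matrix divided by $\sqrt n$. Then, with high probability,
\begin{align}
 \|Xv\|\geq\tfrac56\,\|v\|_\infty\qquad\text{for every $v\in\R^p$ with }\|v\|_0\leq2d+1, \label{eq:key}
\end{align}
where $\|\cdot\|$ is the Euclidean norm and $\|v\|_0$ is the size of the support. With $\|v\|$ on the right, this would be a restricted eigenvalue condition, which can fail. With $\|v\|_\infty$ it holds in every sparse GGM, and it controls the variances and the coefficients at once. Moreover, it needs no probabilistic argument of its own. To analyze the regression at a node $j$, one has to show anyway that the noise of $j$ is nearly orthogonal to any few other columns of $X$. But $Xv$ is $v_j$ times this noise plus a combination of a few other columns, so the same fact prevents $Xv$ from being short.

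This double use of one noise bound is the new step, and the ingredients around it are known. Bounding the projections of the noise onto all small sets of columns is the standard way to analyze $\ell_0$-constrained least squares, as is the basic inequality in Section~\ref{subsec:proof_slice}; see for instance \cite{raskutti}. The population analogue of \eqref{eq:key}, namely $\mathrm{Var}(v^{\top}x)\geq v_j^2/\Theta_{jj}$, is used in \cite[Section~2]{kelner} and by Chaturvedi and Scarlett \cite[Section~4.3]{chaturvedi}, and a related computation gives the multiplicative gap lemma of \cite{misra}. For Glauber dynamics, Tirukkonda and Dasarathy \cite{tirukkonda} use the noise of the covariates to bound a design matrix from below. The final passage from accurate edge strengths to the correct graph is that of \cite{misra}.

Section~\ref{sec:dice} recalls \dice\ and states the main theorem, and Section~\ref{sec:slice} does the same for the by-product on \slice. Both are proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusions} concludes. The Chernoff bounds that we use are checked in Appendix~\ref{app:lemma}.

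\section{DICE: Reconstructing the graph by testing candidate neighborhoods}\label{sec:dice}

We describe the algorithm of \cite{misra} without change, in matrix notation. Let $X\in\R^{n\times p}$ have entries $X_{ki}=x_i^k/\sqrt n$ and columns $X_1,\dots,X_p$, so that $\Sigmahat=X^{\top}X$ is the empirical covariance. The algorithm uses two disjoint sets of size $d$ in $\V\setminus\{i\}$. It therefore presupposes $p\geq2d+1$, which we assume throughout.

\subsection{Phase 1: Conditional variances}
For every node $i$, the estimate $\Thetahat_{ii}$ is defined by
\begin{align}
 1/\Thetahat_{ii}=\min\left\{\|Xv\|^2\ :\ v_i=1,\ \|v\|_0\leq d+1\right\}. \label{eq:l0}
\end{align}

\subsection{Phase 2: Support testing}
For $A\subseteq\V\setminus\{i\}$ with $|A|=2d$, let $\betahat_i^A\in\R^p$ minimize $\|Xv\|$ among the vectors supported on $A\cup\{i\}$ with $v_i=1$. Its entries on $A$ are $-\Sigmahat_{AA}^{-1}\Sigmahat_{Ai}$. The estimated edge strengths are
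\begin{align}
 \kappahat_{ij}^A=|\betahat_{ij}^A|\sqrt{\Thetahat_{ii}/\Thetahat_{jj}},\qquad j\in A.
\end{align}
A candidate $C\subseteq\V\setminus\{i\}$ of size $d$ is tested against all of its \emph{adversaries}, the sets $D\subseteq\V\setminus(C\cup\{i\})$ of size $d$. It \emph{passes} if $\kappahat_{ij}^{C\cup D}<\kappa/2$ for every adversary $D$ and every $j\in D$. The first candidate that passes is retained.

\subsection{Phase 3: Removal of non-edges}
With the retained candidate $C$ and any one of its adversaries $D$, the algorithm returns
\begin{align}
 \hat B_i=\{j\in C\ :\ \kappahat_{ij}^{C\cup D}>\kappa/2\}.
\end{align}
We write $\hat\G=\G$ when $\hat B_i=B_i$ for all $i$.

\subsection{Main result}
The first assertion below is Theorem~1 of \cite{misra}, with its original constants.

\begin{theorem}[Sample complexity of \dice]\label{thm:main}
Let $\delta\in(0,1)$. For every GGM satisfying \eqref{eq:model}, the output of \dice\ obeys $\prob(\hat\G=\G)>1-\delta$ whenever
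\begin{align}
 n>2d+\frac{192}{\kappa^2}\,d\log p+\frac{64}{\kappa^2}\log\left(\frac{4d}{\delta}\right). \label{eq:n_old}
\end{align}
In fact, it is enough that
\begin{align}
 n\geq\frac{64}{\kappa^2}\log\left(\frac{2p^{2d+1}}{\delta}\right). \label{eq:n_new}
\end{align}
\end{theorem}

Since $2d+1\leq3d$, condition \eqref{eq:n_old} implies \eqref{eq:n_new}, even with $n-1$ in place of $n$.\footnote{The spare sample covers the case of an unknown mean. The algorithm sees the data only through $\Sigmahat$, and the unbiased covariance estimator of $n$ samples has the same law as $\Sigmahat$ for $n-1$ zero-mean samples.}

\section{SLICE: Reconstructing the graph without support testing}\label{sec:slice}

The second algorithm of \cite{misra} takes a minimizer $\betahat_i$ of \eqref{eq:l0} for each node, and joins distinct nodes $i$ and $j$ when $|\betahat_{ij}\betahat_{ji}|^{1/2}>\kappa/2$. It solves $O(p^{d+1})$ regressions instead of $O(p^{2d+1})$, and was shown there to succeed for $n>d+32\kappa^{-4}\log(4p^{d+1}/\delta)$. Our argument removes the extra factor $\kappa^{-2}$. Thus \slice\ itself has the combination of sample size and running time that \cite{kelner} obtained with another estimator.

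\begin{theorem}[Sample complexity of \slice]\label{thm:slice}
Let $\delta\in(0,1)$. For every GGM satisfying \eqref{eq:model}, \slice\ returns $\G$ with probability greater than $1-\delta$ whenever $n\geq100\,\kappa^{-2}\log(2p^{2d+1}/\delta)$.
\end{theorem}

\section{Proof of main results}\label{sec:proof}

Multiplying each variable $x_i$ by a constant $a_i>0$ multiplies $\Thetahat_{ii}$ by $a_i^{-2}$, and both $\betahat_{ij}^A$ and $\betahat_{ij}$ by $a_i/a_j$. This changes neither $\kappahat_{ij}^A$ nor $\betahat_{ij}\betahat_{ji}$. Taking $a_i=\sqrt{\Theta_{ii}}$, we may therefore assume that
\[
 \Theta_{ii}=1\ \text{ for all } i,\qquad\quad |\Theta_{ij}|\geq\kappa\ \text{ for all } j\in B_i.
\]
Let $\theta_i$ be the $i$-th column of $\Theta$, and define the \emph{noise vector} of node $i$ by
\begin{align}
 z_i=X\theta_i=X_i+\sum_{j\in B_i}\Theta_{ij}X_j. \label{eq:noise}
\end{align}
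For $S\subseteq\V$, let $P_S$ be the orthogonal projection of $\R^n$ onto the span of $\{X_j: j\in S\}$.

\subsection{Proof of Theorem~\ref{thm:main}}
We use two propositions. The first contains all the probability, and the second is deterministic.

\begin{proposition}[Near-orthogonality of the noise]\label{prop:noise}
Let $0<\epsilon\leq1/4$ and $n\geq4\epsilon^{-2}\log(2p^{2d+1}/\delta)$. With probability greater than $1-\delta$,
\begin{align}
 \tfrac78\leq\|z_i\|\leq\tfrac87\quad\text{and}\quad\|P_{A\cup B_i}z_i\|\leq\epsilon
 \qquad\text{for all } i \text{ and all } A\subseteq\V\setminus\{i\},\ |A|=2d. \label{eq:event}
\end{align}
\end{proposition}

\begin{proposition}[Sparse combinations of columns are long]\label{prop:key}
If \eqref{eq:event} holds with $\epsilon\leq1/4$, then $\|Xv\|\geq\frac56\|v\|_\infty$ for every $v\in\R^p$ with $\|v\|_0\leq2d+1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
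Under \eqref{eq:n_new}, Proposition~\ref{prop:noise} applies with $\epsilon=\kappa/4$. We show that \dice\ is correct whenever \eqref{eq:event} holds.

\medskip\noindent\textbf{Phase 1.}
Every vector that is feasible in \eqref{eq:l0} has $\|Xv\|\geq\frac56$ by Proposition~\ref{prop:key}, and the feasible vector $\theta_i$ has $\|X\theta_i\|\leq\frac87$. Hence $\frac56\leq\Thetahat_{ii}^{-1/2}\leq\frac87<\frac76$, and so
\begin{align}
 \tfrac57<\sqrt{\Thetahat_{ii}/\Thetahat_{jj}}<\tfrac75\qquad\text{for all } i,j. \label{eq:ratio}
\end{align}

\noindent\textbf{Phase 2.}
Let $B_i\subseteq A\subseteq\V\setminus\{i\}$ with $|A|=2d$. The least squares residual is $X\betahat_i^A=(I-P_A)X_i$, which equals $(I-P_A)z_i$ by \eqref{eq:noise}. Thus $X(\betahat_i^A-\theta_i)=-P_Az_i$. The vector $\betahat_i^A-\theta_i$ is supported on $A$, so Proposition~\ref{prop:key} gives
\[
 \|\betahat_i^A-\theta_i\|_\infty\leq\tfrac65\,\|P_Az_i\|\leq\tfrac{3}{10}\,\kappa.
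\]
Together with \eqref{eq:ratio}, this yields
\begin{align}
 \kappahat_{ij}^A>\frac{7\kappa}{10}\cdot\frac57=\frac\kappa2\quad\text{for } j\in B_i,
 \qquad\quad
 \kappahat_{ij}^A\leq\frac{3\kappa}{10}\cdot\frac75<\frac\kappa2\quad\text{for } j\in A\setminus B_i. \label{eq:separation}
\end{align}
Candidates containing $B_i$ exist, and by \eqref{eq:separation} they pass. Any other candidate $C$ has an adversary $D$ containing the nonempty set $B_i\setminus C$, and fails against it by \eqref{eq:separation} with $A=C\cup D$. So the retained candidate contains $B_i$.

\medskip\noindent\textbf{Phase 3.}
Since $B_i\subseteq C$, we can apply \eqref{eq:separation} to $A=C\cup D$, which gives $\hat B_i=B_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}
We need only the usual Chernoff bounds for a chi-squared variable (see Appendix~\ref{app:lemma}).

\begin{lemma}[Chi-squared tails]\label{lem:chi}
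(a) $\prob(\chi^2_m>t)\leq2^{m/2}e^{-t/4}$ for all $t>0$. (b) The probability that $\sqrt{\chi^2_n/n}$ lies outside $[\frac78,\frac87]$ is at most $2e^{-n/64}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For a single sample $x$, the variable $\theta_i^{\top}x$ has variance $(\Theta\Sigma\Theta)_{ii}=1$, and its covariance with $x_j$ is $(\Theta\Sigma)_{ij}=0$ for $j\neq i$. Hence $\sqrt n\,z_i$ is a standard Gaussian vector in $\R^n$, independent of $(X_j)_{j\neq i}$. In particular $n\|z_i\|^2\sim\chi^2_n$. Conditionally on $(X_j)_{j\neq i}$, the projection $P_{A\cup B_i}$ is fixed and has some rank $m\leq3d$, so $n\|P_{A\cup B_i}z_i\|^2\sim\chi^2_m$.

There are at most $p^{2d+1}/(2d)!$ pairs $(i,A)$. By Lemma~\ref{lem:chi} and the union bound, \eqref{eq:event} fails with probability at most
\[
 2p\,e^{-n/64}+\frac{2^{3d/2}}{(2d)!}\,p^{2d+1}e^{-n\epsilon^2/4}
 \leq\left(\tfrac29+\sqrt2\right)p^{2d+1}e^{-n\epsilon^2/4}<\delta.
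\]
The first inequality uses $\epsilon\leq1/4$, $p^{2d}\geq9$ and $2^{3d/2}\leq\sqrt2\,(2d)!$. The second uses $\frac29+\sqrt2<2$ and the assumption on $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
\begin{proof}
Let $v_j\neq0$, and choose $A\subseteq\V\setminus\{j\}$ of size $2d$ containing the rest of the support of $v$. Since $\Theta_{jj}=1$, the vector $v-v_j\theta_j$ is supported on $A\cup B_j$. Hence $Xv-v_jz_j$ lies in the range of $P=P_{A\cup B_j}$, and by Pythagoras' theorem
\[
 \|Xv\|^2\geq\|(I-P)Xv\|^2=v_j^2\left(\|z_j\|^2-\|Pz_j\|^2\right)
 \geq v_j^2\left(\tfrac{49}{64}-\tfrac1{16}\right)\geq\tfrac{25}{36}\,v_j^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slice}}\label{subsec:proof_slice}
\begin{proof}
Apply Proposition~\ref{prop:noise} with $\epsilon=\kappa/5$, and suppose that \eqref{eq:event} holds. Put $w=X(\betahat_i-\theta_i)$. The vector $\betahat_i-\theta_i$ is supported on some $A\subseteq\V\setminus\{i\}$ of size $2d$, so $|\langle z_i,w\rangle|=|\langle P_{A\cup B_i}z_i,w\rangle|\leq\epsilon\|w\|$. As $\theta_i$ is feasible in \eqref{eq:l0}, we have the basic inequality $\|z_i+w\|^2\leq\|z_i\|^2$. Expanding it gives $\|w\|^2\leq-2\langle z_i,w\rangle\leq2\epsilon\|w\|$. By Proposition~\ref{prop:key},
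\[
 \|\betahat_i-\theta_i\|_\infty\leq\tfrac65\cdot2\epsilon=\tfrac{12}{25}\,\kappa<\tfrac12\,\kappa.
\]
Therefore $|\betahat_{ij}|$ and $|\betahat_{ji}|$ are both above $\kappa/2$ if $(i,j)\in\E$, and both below $\kappa/2$ otherwise. The same holds for their geometric mean.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The guarantee of \cite{misra} for \dice\ follows from the single event \eqref{eq:event}. Its probability is bounded using only standard Gaussian vectors and subspaces independent of them, which explains why the conditioning of $\Theta$ plays no role. Proposition~\ref{prop:key} then holds for all sparse vectors simultaneously, so it applies equally to supports chosen from the data. This is why it also covers \slice, and it shows that the support testing phase is not needed for the rate $d\log p/\kappa^2$.

The factor $d$ in this rate comes from the union bound over the sets $A$. Our argument does not decide how far that factor can be reduced, nor whether the exhaustive search over supports can be avoided.

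\appendix
\section{Proof of the technical lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Apply Markov's inequality to $e^{\lambda\chi^2_m}$, whose mean is $(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. The choice $\lambda=1/4$ gives (a). For $m=n$, the choice $\lambda=(1-1/u)/2$ bounds $\prob(\chi_n^2>un)$ when $u>1$, and $\prob(\chi_n^2<un)$ when $0<u<1$, by $e^{-n(u-1-\log u)/2}$. The quantity $u-1-\log u$ equals $0.0326\ldots$ at $u=49/64$ and $0.0390\ldots$ at $u=64/49$. Both values exceed $1/32$, which gives (b).
\end{proof}

\begin{thebibliography}{10}

\bibitem{chaturvedi}
A.~Chaturvedi and J.~Scarlett.
Learning Gaussian graphical models via multiplicative weights.
In \emph{AISTATS}, 2020. arXiv:2002.08663.

\bibitem{daskalakis}
C.~Daskalakis, V.~Kandiros, and R.~Yao.
Learning Gaussian DAG models without condition number bounds.
In \emph{ICML}, 2025. arXiv:2511.06164.

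\bibitem{kelner}
J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra.
Learning some popular Gaussian graphical models without condition number bounds.
In \emph{NeurIPS}, 2020. Section numbers refer to arXiv:1905.01282.

\bibitem{meinshausen}
N.~Meinshausen and P.~B\"uhlmann.
High-dimensional graphs and variable selection with the Lasso.
\emph{Annals of Statistics}, 34(3):1436--1462, 2006.

\bibitem{misra}
S.~Misra, M.~Vuffray, and A.~Y. Lokhov.
Information theoretic optimal learning of Gaussian graphical models.
In \emph{COLT}, 2020. arXiv:1703.04886.

\bibitem{ouellette}
D.~V. Ouellette.
Schur complements and statistics.
\emph{Linear Algebra and its Applications}, 36:187--295, 1981.

\bibitem{raskutti}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.
\emph{IEEE Transactions on Information Theory}, 57(10):6976--6994, 2011.

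\bibitem{ravikumar}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electronic Journal of Statistics}, 5:935--980, 2011.

\bibitem{tirukkonda}
V.~Tirukkonda and G.~Dasarathy.
Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics.
arXiv:2607.18559, 2026.

\bibitem{wang}
W.~Wang, M.~J. Wainwright, and K.~Ramchandran.
Information-theoretic bounds on model selection for Gaussian Markov random fields.
In \emph{IEEE International Symposium on Information Theory}, 2010.

\end{thebibliography}

\end{document}
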